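\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\qF}{\bar q_F}

\begin{document}

\title{Sharp Optimality Gaps and the Hazard-Rate Boundary\\ for Dynamic Run-Out Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Optimality Gaps for Dynamic Run-Out Pricing}
\institute{}
\maketitle

\begin{abstract}
A seller posts prices for $k$ units to $n$ customers with i.i.d.\ valuations. Dynamic Run-Out Pricing (DROP) sells to each customer with probability equal to the remaining inventory divided by the remaining market. For exponential valuations and fixed $k$, its revenue is known to be within $o(n^{-\alpha})$ of the optimal online revenue for every $\alpha<1$.

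We show that this gap is $\Theta(k/n)$, uniformly over $1\le k\le\rho n$ for any $\rho<1/e$. A variant that needs only the one-unit optimal prices has gap $O(k^2/n^2)$ in the same range. For generalized Pareto valuations with index $\gamma<1$, the tail-aware version of DROP has gap $\Theta((k/n)^{1-\gamma})$, uniformly over $k\le\rho n$ for any $\rho$ below the monopoly sale probability.

For fixed inventory, we also characterize all continuous distributions with finite mean for which the gap of DROP vanishes. For regular distributions, the condition is that the inverse square root of the hazard rate has vanishing oscillation in the tail, on the log-quantile scale. Under a smoothness and slow-variation assumption we obtain the exact asymptotics of the gap. In the Weibull family, it vanishes if and only if the shape parameter exceeds $1/3$.
\end{abstract}

\section{Introduction}
A hotel that offers a few upgrades to a known list of guests must decide, guest by guest, what to charge. Dynamic programming gives the optimal prices as a table with one entry for each inventory level and each number of remaining guests. A rule that fits on one line is easier to explain and to operate, provided that the seller knows what it costs.

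\citet{Ekb} studies such a rule, Dynamic Run-Out Pricing (DROP), with the inventory $k$ fixed and the number of customers $n$ growing. The main theorem of that paper is that, under exponential valuations, DROP loses $o(n^{-\alpha})$ against the optimal online policy for every $\alpha<1$. Under Pareto valuations with shape $\beta>1$, a tail-aware version (TA-DROP) loses $o(n^{-\alpha})$ for every $\alpha<1-1/\beta$. The paper closes with two questions. Do these rates survive when the inventory grows with the market? Which condition on the hazard rate separates the distributions for which DROP suffices from the others?

We sharpen both theorems and address both questions. Throughout, the \emph{gap} of a policy is the difference between the optimal online revenue and the revenue of the policy, with no normalization.

\subsection{Literature Review}
Run-out pricing goes back to \citet{Gvr}, who also solved the Poisson-arrival model with exponential demand in closed form. When the inventory is proportional to the market, \citet{Jasin} proved a logarithmic loss for re-solving the fluid problem. \citet{Wang} reduced this to a constant against the optimal policy, for strongly concave revenue curves with bounded third derivative and nondegenerate inventory ratios. Exponential and Pareto revenue curves have unbounded derivatives at zero, and a constant bound does not describe the gap when $k/n\to0$.

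For fixed inventory, the standard tool is extreme value theory, starting with the one-unit stopping problem of \citet{KK}. In a continuous-time pricing model, \citet{AR26} show that run-out rate policies are asymptotically optimal in the Gumbel domain of attraction. \citet{AR25} introduce generalized run-out rate policies for the other two domains. The recursion behind the tail-aware prices appears, for constant elasticity, in \citet{McAfee}. The form of TA-DROP is due to these works and to \citet{Ekb}; our contribution to it is the sharp analysis.

\citet{KM} study the same run-out rule for multi-unit prophet inequalities. They show that its gap diverges when the extreme value index lies in $(0,1)$. For nonpositive index their normalized gap has limit zero, which does not determine whether the gap itself vanishes. The boundary that we find passes through the Gumbel domain, so it cannot be read off the extreme value index.

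The closest work is \citet{Ekb}, whose model we adopt. We also use three standard ideas: writing a gap as a sum of one-step losses (see, e.g., \citealp{VB}), ironing \citep{Myerson}, and the comparison principle for monotone difference schemes (see, e.g., \citealp{CM}).

\subsection{Main Contributions and Insights}
\begin{enumerate}
\item \textbf{The Exact Rate, Uniformly in the Inventory:} Under exponential valuations, the gap of DROP is $\Theta(k/n)$ for $1\le k\le\rho n$ and $\rho<1/e$. We identify its leading constant as $k/n\to0$. In this range the gap vanishes precisely when $k=o(n)$, so the polynomial decay does not extend to the fluid regime.

\item \textbf{A Policy with a Quadratically Smaller Gap:} Anchored DROP multiplies the optimal one-unit sale probability by a factor that depends only on the inventory. Under exponential valuations its gap is $O(k^2/n^2)$ in the same range.

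\item \textbf{All Generalized Pareto Tails:} For every index $\gamma<1$ and every $\rho$ below the monopoly sale probability, the gap of TA-DROP is $\Theta((k/n)^{1-\gamma})$ for large $n$ and $1\le k\le\rho n$. Anchored DROP again has a strictly larger exponent.

\item \textbf{The Hazard-Rate Boundary:} For fixed $k$ and any continuous distribution with finite mean, we give a necessary and sufficient condition for the gap of DROP to vanish. It holds for every distribution with a nondecreasing hazard rate. For a class of smooth tails, including all non-exponential Weibull laws, we compute the gap up to a factor $1+o(1)$.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:exp} and~\ref{sec:gp} treat exponential and generalized Pareto demand, and Section~\ref{sec:boundary} treats general distributions. Each section states its results and explains the argument. Complete proofs are in Appendix~\ref{sec:proofs}.

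\section{Preliminaries}\label{sec:model}
Valuations are i.i.d.\ and nonnegative, with a continuous CDF $F$ and a finite mean. A customer buys if the valuation is at least the posted price. For $q\in(0,1]$, let
\[
\qF(q)=\max\{x:1-F(x)\ge q\},\qquad R(q)=q\,\qF(q),
\]
and let $R(0)=0$. Thus $\qF(q)$ is the best price that sells with probability $q$, and $R$ is the revenue curve. Let $\bar R$ be the least concave majorant of $R$ on $[0,1]$. The finite mean gives $\bar R(q)\le\int_0^q\qF\to0$ as $q\to0$. We call $F$ \emph{regular} if $R=\bar R$.

In state $(j,m)$, there remain $j$ units and $m$ customers. A policy specifies a sale probability $q(j,m)$ for each state with $j,m\ge1$. We write $J_m$ for the inventory when $m$ customers remain, starting from $J_n=k$. Define
\[
\psi(x)=\max_{q\in[0,1]}\{R(q)-qx\},\qquad \ell(q,x)=\psi(x)-R(q)+qx\ge0,
\]
and write $\Delta W(j,m)=W(j,m)-W(j-1,m)$ for any function $W$. The optimal revenue satisfies
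\begin{equation}\label{eq:bellman}
V(j,m)=V(j,m-1)+\psi\big(\Delta V(j,m-1)\big),\qquad V(0,\cdot)=V(\cdot,0)=0.
\end{equation}
We write $q^*(j,m)$ for an optimal sale probability and $v_m=V(1,m)$. DROP uses $q(j,m)=j/m$, and its revenue is $D(k,n)$ for $k\le n$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The map $H(x,y)=x+\psi(x)-\psi(y)$ is nondecreasing in both arguments, and
\[
\Delta V(j,m+1)=H\big(\Delta V(j,m),\Delta V(j-1,m)\big),
\]
with the conventions $\Delta V(0,m)=\infty$ and $\psi(\infty)=0$. For $j\ge1$ we have $\Delta V(j,m)\le v_m$, and $\Delta V(j,m)=0$ if $j>m$. The sequence $v_m$ is nondecreasing and concave, and $v_m\le m\bar R(1/m)$ for large $m$.
\item[(b)] If a policy has sale probabilities $q$ and revenue $W$, then for $j,m\ge1$,
\[
(V-W)(j,m)=\ell\big(q(j,m),\Delta V(j,m-1)\big)+\EX\big[(V-W)(J_{m-1},m-1)\mid J_m=j\big].
\]
\item[(c)] Under DROP, the values $M_1<\dots<M_k$ of $m$ at which sales occur form a uniformly random $k$-subset of $\{1,\dots,n\}$. With $\lambda(j,m)=\frac mj\,\ell\big(\frac jm,\Delta V(j,m-1)\big)$,
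\begin{gather}
D(k,n)=\EX\sum_{i=1}^k\qF\Big(\frac i{M_i}\Big),\qquad V(k,n)-D(k,n)=\EX\sum_{i=1}^k\lambda(i,M_i),\label{eq:subset}\\
\EX\sum_{i=1}^k\log\frac{M_i}{i}=\frac kn\log n!-\log k!.\label{eq:logsum}
\end{gather}
\end{enumerate}
\end{lemma}

\section{The Exact Gap under Exponential Demand}\label{sec:exp}
Let $F(x)=1-e^{-x}$. Then $\psi(x)=e^{-1-x}$ for $x\ge0$, so $v_m=\log y_m-1$, where
\[
y_0=e,\qquad y_{m+1}=y_m\,e^{1/y_m}.
\]
DROP posts the price $\log(m/j)$ in state $(j,m)$. \emph{Anchored DROP} instead posts $\max\{0,\log(y_{m-1}/j)\}$. We denote its revenue by $D_A$.

\begin{theorem}\label{thm:exp}
Let valuations be exponential with mean one, and fix $\rho<1/e$. There is a constant $C$ such that, whenever $1\le k\le\rho n$,
\[
\frac{k}{en}\le V(k,n)-D(k,n)\le C\,\frac kn
\qquad\text{and}\qquad
V(k,n)-D_A(k,n)\le C\,\frac{k^2}{n^2}.
\]
Moreover, along any sequence with $k\ge1$ and $k/n\to0$,
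\[
\frac nk\big[V(k,n)-D(k,n)\big]\longrightarrow K_0=\lim_{m\to\infty}\Big(y_m-m-\tfrac12\log m\Big)-\tfrac12\log(2\pi).
\]
\end{theorem}

Numerically, $K_0\approx1.37$. The reason for the rate is that the loss comes from the last few customers, and DROP still holds a unit at that point with probability of order $k/n$. Anchored DROP prices a last unit optimally. It therefore loses only when two or more units survive, which has probability $O(k^2/n^2)$.

Some restriction on $k/n$ is necessary. If $k/n\to x>1/e$, Jensen's inequality gives $D(k,n)\le nR(k/n)$, while the constant price $1$ earns $(1-o(1))n/e$. The gap of DROP is then linear in $n$.

We derive Theorem~\ref{thm:exp} from the more general result of the next section. Table~\ref{tab:rates} summarizes the comparison with earlier bounds.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
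\hline
Analysis & Inventory & Exponential & Pareto, shape $\beta>1$\\
\hline
\citet{Ekb}, DROP or TA-DROP & fixed & $o(n^{-1+\epsilon})$ & $o(n^{-1+1/\beta+\epsilon})$\\
\hline
This paper, DROP or TA-DROP & $1\le k\le\rho n$ & $\Theta(k/n)$ & $\Theta((k/n)^{1-1/\beta})$\\
\hline
This paper, Anchored DROP & $1\le k\le\rho n$ & $O((k/n)^2)$ & $O((k/n)^{\kappa_2})$\\
\hline
\end{tabular}
\caption{Gaps to the optimal online policy. Here $\rho$ is any constant below the monopoly sale probability, and $\kappa_2>1-1/\beta$ is defined in \eqref{eq:kappa}.}
\label{tab:rates}
\end{table}

\section{Tail-Aware Pricing for Generalized Pareto Demand}\label{sec:gp}
\begin{definition}
A distribution is \emph{generalized Pareto} with index $\gamma<1$ if, in a suitable currency unit,
\[
\qF(q)=b+\frac{q^{-\gamma}-1}{\gamma}
\]
for some $b\ge0$. At $\gamma=0$ the fraction means $\log(1/q)$.
\end{definition}
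This family contains the exponential distribution ($\gamma=0$), the Pareto distribution with shape $\beta>1$ ($\gamma=1/\beta$) and the uniform distribution ($\gamma=-1$). Its revenue curve is strictly concave. Let $q^M$ be the maximizer of $R$ on $[0,1]$, the monopoly sale probability. It equals $1/e$ for the exponential distribution and $1$ for the Pareto distribution.

Define $0=\kappa_0<\kappa_1<\kappa_2<\cdots$ by
\begin{equation}\label{eq:kappa}
\kappa_j^{1-\gamma}-\kappa_{j-1}^{1-\gamma}=(1-\gamma)\,\kappa_j^{-\gamma}.
\end{equation}
Then $\kappa_1=1-\gamma$, and $\kappa_j=j$ when $\gamma=0$. TA-DROP and Anchored DROP use the sale probabilities
\[
q_{TA}(j,m)=\min\Big\{1,\frac{\kappa_j}{m}\Big\},\qquad
q_A(j,m)=\min\Big\{1,\frac{\kappa_j}{\kappa_1}\,q^*(1,m)\Big\},
\]
and earn $D_{TA}$ and $D_A$. For Pareto demand, the first is the policy of \citet{Ekb}, whose constants are $C_j=\kappa_j^{1-\gamma}$. For exponential demand, they are the two policies of Section~\ref{sec:exp}. Anchored DROP requires two scalar recursions, of lengths $k$ and $n$, in place of a table of size $kn$. Finally, let
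\[
\theta_j=\Big(\frac{\kappa_j}{\kappa_1}\Big)^{1-\gamma},\qquad
B_j=\begin{cases}(b-1/\gamma)(j-\theta_j),&\gamma\ne0,\\ -\log j!,&\gamma=0.\end{cases}
\]

\begin{theorem}\label{thm:gp}
Let $F$ be generalized Pareto with index $\gamma<1$, and fix $\rho<q^M$. For all large $n$, uniformly over $1\le k\le\rho n$:
\begin{enumerate}
\item[(a)] $V(k,n)-D_{TA}(k,n)=\Theta\big((k/n)^{1-\gamma}\big)$.
\item[(b)] $V(k,n)-D_{TA}(k,n)=(K_F+o(1))\,\theta_k\,n^{\gamma-1}+O\big((k/n)^{\kappa_2}\big)$, where $K_F\in(0,\infty)$ depends only on $F$.
\item[(c)] $V(k,n)-D_A(k,n)=O\big((k/n)^{\kappa_2}\big)$.
\end{enumerate}
Here $\kappa_2>1-\gamma$, and the implied constants depend only on $F$ and $\rho$.
\end{theorem}

The proof reduces the multi-unit problem to the one-unit problem.

\begin{proposition}\label{prop:one}
For generalized Pareto demand, $n^{1-\gamma}[V(1,n)-D_{TA}(1,n)]$ converges to some $K_F\in(0,\infty)$.
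\end{proposition}

\begin{proposition}\label{prop:lift}
Under the assumptions of Theorem~\ref{thm:gp}, each $W\in\{V,D_{TA},D_A\}$ satisfies
\[
W(k,n)=\theta_k\,W(1,n)+B_k+O\big((k/n)^{\kappa_2}\big).
\]
\end{proposition}

The expression $\theta_jW(1,m)+B_j$ is correct for $j\le1$, and it solves the discrete recursion for $W$ exactly as long as inventory is scarce. The error in Proposition~\ref{prop:lift} therefore comes from two rare events: two units survive until the end, or inventory ceases to be scarce. The main work is to bound their probabilities under the optimal policy, uniformly in $k$. Parts (b) and (c) of Theorem~\ref{thm:gp} follow by subtraction. The lower bound in (a) needs a separate martingale argument.

\section{The Hazard-Rate Boundary}\label{sec:boundary}
We now return to DROP, fix $k$, and allow an arbitrary distribution. For $t\ge0$ define
\[
p(t)=e^t\bar R(e^{-t}),\qquad \iota(t)=p(t)-\qF(e^{-t})\ge0,\qquad \sigma(t)=p'(t)\ge0.
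\]
Thus $p(t)$ is the ironed price at sale probability $e^{-t}$, and $\iota(t)$ is the gain from ironing. The function $p$ is locally absolutely continuous, and at kinks we use its right derivative. If $F$ is regular with positive hazard rate $h=F'/(1-F)$, then $\iota=0$ and $\sigma(t)=1/h(p(t))$ almost everywhere. We measure the local oscillation of $\sqrt\sigma$ by
\[
\Omega(t)=\min_{r\in\mathbb R}\int_t^{t+1}\big(\sqrt{\sigma(s)}-r\big)^2\,ds.
\]

\begin{theorem}\label{thm:iff}
Let $F$ be continuous with finite mean, and fix $k\ge1$. Then $V(k,n)-D(k,n)\to0$ as $n\to\infty$ if and only if
\begin{equation}\label{eq:criterion}
\lim_{t\to\infty}\Omega(t)=0\qquad\text{and}\qquad\lim_{t\to\infty}\int_t^{t+1}\iota(s)\,ds=0.
\end{equation}
In particular, the answer does not depend on $k$.
\end{theorem}

The square root has a simple explanation. A change of size $\delta$ in $\sigma$ moves the optimal price away from the run-out price by about $\delta$. A pricing error of that size costs about $\delta^2/\sigma$, which is of the order of the squared change in $\sqrt\sigma$.

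\begin{corollary}\label{cor:hazard}
Let $F$ be continuous with finite mean, and fix $k\ge1$.
\begin{enumerate}
\item[(a)] If $F$ has a nondecreasing hazard rate, the gap of DROP vanishes.
\item[(b)] Suppose that $F$ is regular, that $h$ is positive and $C^1$ near the top of the support, and that $(h^{-3/2})'$ has a finite or infinite limit there. The gap vanishes if and only if this limit is zero.
\item[(c)] If the gap vanishes, then $\qF(1/n)=o(\log^3n)$.
\end{enumerate}
\end{corollary}

For comparison, the von Mises condition for the Gumbel domain is $(h^{-1})'\to0$. For smooth tails in that domain, we can compute the gap itself.

\begin{theorem}\label{thm:smooth}
Suppose that $P(t)=\qF(e^{-t})$ is $C^2$ with $P''(t)\ne0$ for large $t$. Suppose also that, as $t\to\infty$, $P''(t)/P'(t)\to0$ and $P''(t+s)/P''(t)\to1$ locally uniformly in $s$. Then, for each fixed $k\ge1$,
\[
V(k,n)-D(k,n)\sim\Gamma_k\,\frac{P''(\log n)^2}{P'(\log n)}=\Gamma_k\,\frac{h'(x_n)^2}{h(x_n)^5},
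\qquad
\Gamma_k=\frac12\sum_{j=1}^k\Big(1+\frac{\log j!}{j}-\log j\Big)^2,
\]
where $x_n=\qF(1/n)$.
\end{theorem}

\begin{example}
For the Weibull law $1-F(x)=\exp(-x^\omega)$ with $\omega\ne1$, we have $P(t)=t^{1/\omega}$. Hence
\[
V(k,n)-D(k,n)\sim\Gamma_k\,\frac{(1-\omega)^2}{\omega^3}\,(\log n)^{1/\omega-3}.
\]
The gap vanishes for $\omega>1/3$, tends to $12\Gamma_k$ for $\omega=1/3$, and diverges for $\omega<1/3$. Within this family, the polynomial rate of Theorem~\ref{thm:exp} occurs only at $\omega=1$.
\end{example}

\section{Conclusion}
For generalized Pareto demand with scarce inventory, the order of the gap of tail-aware run-out pricing is determined by the ratio $k/n$. Its leading term as $k/n\to0$ comes from the pricing of the last unit, and anchoring to the one-unit optimum removes it. For general demand and fixed inventory, DROP has a vanishing gap exactly under \eqref{eq:criterion}. We have not determined the analogue of \eqref{eq:criterion} for growing inventory, or whether a comparably simple rule has a vanishing gap for every Weibull tail.

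\begin{thebibliography}{13}

\bibitem[Abdallah and Reed(2025)]{AR25}
T.~Abdallah and J.~Reed. Dynamic pricing in the large market regime. SSRN 5223633, 2025.

\bibitem[Abdallah and Reed(2026)]{AR26}
T.~Abdallah and J.~Reed. Regime-dependent approximations for the single-item dynamic pricing problem. \emph{Operations Research}, 74(3):1388--1407, 2026.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Crandall and Majda(1980)]{CM}
M.~G. Crandall and A.~Majda. Monotone difference approximations for scalar conservation laws. \emph{Mathematics of Computation}, 34(149):1--21, 1980.

\bibitem[Ekbatani(2026)]{Ekb}
F.~Ekbatani. Dynamic run-out pricing for perishable goods. arXiv:2610.17416, 2026.

\bibitem[Gallego and van Ryzin(1994)]{Gvr}
G.~Gallego and G.~van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science}, 40(8):999--1020, 1994.

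\bibitem[Jasin(2014)]{Jasin}
S.~Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research}, 62(5):1168--1178, 2014.

\bibitem[Kennedy and Kertz(1991)]{KK}
D.~P. Kennedy and R.~P. Kertz. The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d.\ random variables. \emph{Annals of Probability}, 19(1):329--341, 1991.

\bibitem[Kong and Murthy(2026)]{KM}
J.~Kong and K.~Murthy. Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.

\bibitem[McAfee and te~Velde(2008)]{McAfee}
R.~P. McAfee and V.~te~Velde. Dynamic pricing with constant demand elasticity. \emph{Production and Operations Management}, 17(4):432--438, 2008.

\bibitem[Myerson(1981)]{Myerson}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Vera and Banerjee(2021)]{VB}
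A.~Vera and S.~Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science}, 67(3):1368--1391, 2021.

\bibitem[Wang and Wang(2022)]{Wang}
Y.~Wang and H.~Wang. Constant regret resolving heuristics for price-based revenue management. \emph{Operations Research}, 70(6):3538--3557, 2022.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{sec:proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proofs of Section~\ref{sec:model}}
\begin{proof}[of Lemma~\ref{lem:basic}]
(a) The function $\psi$ is nonnegative, nonincreasing and $1$-Lipschitz, so $H$ is monotone. Subtracting \eqref{eq:bellman} at $j-1$ from \eqref{eq:bellman} at $j$ gives the recursion. Since $H(x,y)\le x+\psi(x)$ and $v_{m+1}=v_m+\psi(v_m)$, induction gives $\Delta V(j,m)\le v_m$. Units beyond the $m$th cannot be sold, so they have no value. The increments $\psi(v_m)$ are nonnegative and nonincreasing. With one unit, the expected sale probabilities sum to at most one. As $\bar R$ is concave and increases near zero, Jensen's inequality gives $v_m\le m\bar R(1/m)$ for large $m$.

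(b) With $q=q(j,m)$, subtract $W(j,m)=W(j,m-1)+R(q)-q\,\Delta W(j,m-1)$ from \eqref{eq:bellman}.

(c) Selecting the next of $m$ positions with probability $j/m$ is sampling without replacement. The sale at time $M_i$ is made with $i$ units in stock, which gives the formula for $D$. Iterating (b) gives the formula for $V-D$, because a sale occurs in state $(j,m)$ with probability $j/m$. Finally, each $m$ is a sale time with probability $k/n$, which gives \eqref{eq:logsum}. \qed
\end{proof}

\subsection{Proofs of Sections~\ref{sec:exp} and~\ref{sec:gp}}
Write $\varphi=R'$. Direct calculation gives, for $0<q\le1$,
\begin{equation}\label{eq:phi}
\varphi(q)=\qF(q)-q^{-\gamma},\qquad\varphi'(q)=-\kappa_1q^{-\gamma-1},\qquad\psi(\varphi(q))=q^{1-\gamma}.
\end{equation}
Equation \eqref{eq:kappa} says that $\kappa_{j-1}=\kappa_j(1-\kappa_1/\kappa_j)^{1/\kappa_1}$. The map $x\mapsto x(1-\kappa_1/x)^{1/\kappa_1}$ is an increasing bijection from $[\kappa_1,\infty)$ to $[0,\infty)$. It lies strictly below the identity and equals $x-1+O(1/x)$. Hence $\kappa_j$ is well defined and increases to infinity, with
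\begin{equation}\label{eq:kappaasy}
\kappa_j-\kappa_{j-1}=1+O(1/j),\qquad\kappa_j=j+O(\log(j+1)),\qquad\theta_j=\Theta(j^{\kappa_1}).
\end{equation}

\begin{proof}[of Proposition~\ref{prop:one}]
The sequence $v_m$ stays strictly below $\varphi(0+)=\qF(0+)\in(0,\infty]$. It converges to this value, because $\psi$ is positive below it. For large $m$ we may therefore define $y_m\to\infty$ by $v_m=\varphi(\kappa_1/y_m)$, and then $q^*(1,m+1)=\kappa_1/y_m$. By \eqref{eq:phi}, the equation $v_{m+1}-v_m=\psi(v_m)$ becomes
\[
\int_{y_m}^{y_{m+1}}s^{\gamma-1}\,ds=y_m^{\gamma-1}.
\]
Thus $y_{m+1}=y_m+1+\kappa_1/(2y_m)+O(y_m^{-2})$. Summing gives first $y_m=m+O(\log m)$, and then
\begin{equation}\label{eq:y}
y_m=m+\frac{\kappa_1}2\log m+\text{const}+o(1).
\end{equation}
The loss $\ell_m=\ell(\kappa_1/m,v_{m-1})$ is the integral of $|\varphi-v_{m-1}|$ between $\kappa_1/y_{m-1}$ and $\kappa_1/m$. By \eqref{eq:phi} and \eqref{eq:y}, we have $0<\ell_m\le Cm^{\gamma-3}\log^2m$ for large $m$.

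By Lemma~\ref{lem:basic}(b), the gap $G_m=v_m-D_{TA}(1,m)$ satisfies $G_m=(1-\kappa_1/m)G_{m-1}+\ell_m$ for $m>\kappa_1$. The product $\Pi_m=\prod_{\kappa_1<l\le m}(1-\kappa_1/l)$ is asymptotic to a positive multiple of $m^{\gamma-1}$. The increments $\ell_m/\Pi_m$ of $G_m/\Pi_m$ are eventually positive and are summable. So $G_m/\Pi_m$ has a finite positive limit. \qed
\end{proof}

Fix $\rho<\rho_1<\rho_2<\rho_3<q^M$. By \eqref{eq:kappaasy}, $k\le\rho n$ implies $\kappa_k\le\rho_1n$ for large $n$. Call a state $(j,m)$ \emph{scarce} if $\kappa_j\le\rho_3m$.

\begin{lemma}\label{lem:barrier}
There is a constant $A$ such that, in every scarce state with $j\ge1$ and $m$ large, each of $q^*$, $q_{TA}$ and $q_A$ is at least $\kappa_j/\nu_m$, where $\nu_m=m+A\log m$. In these states the caps at $1$ in $q_{TA}$ and $q_A$ are inactive.
\end{lemma}
\begin{proof}
The claims for $q_{TA}$ are immediate, and those for $q_A$ follow from \eqref{eq:y}. For $q^*$ we construct an upper barrier for $\Delta V$.

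Choose a $C^2$ function $g:[0,\infty)\to[0,q^M)$ with $g'>0$, $g(x)\le x$, and $g(x)=x$ on $[0,\rho_3]$. Put
\[
U_z(j)=\varphi\big(g(\kappa_j/z)\big)>0\quad(j\ge1),\qquad U_z(0)=\infty,\qquad\chi(x)=\Big(\frac{g(x)}x\Big)^{-\gamma}g'(x).
\]
Let $X=\sup_j\kappa_j/j$. The function $\chi$ is positive, $C^1$, and equal to one near zero, so $\log\chi$ is Lipschitz on $(0,X]$.

Suppose that $z$ is large, $a=\kappa_j/z\le X$, and $z\le z'\le z+2$. Both integration intervals below have length $O(1/z)$ and right endpoint $a$. By \eqref{eq:phi} and \eqref{eq:kappa},
\[
\psi(U_z(j))-\psi(U_z(j-1))=\kappa_1\int_{\kappa_{j-1}/z}^{\kappa_j/z}x^{-\gamma}\chi(x)\,dx\le\Big(1+\frac{C_0}z\Big)\chi(a)\,\kappa_1\kappa_j^{-\gamma}z^{\gamma-1}.
\]
Using $g(x)\le x$, we also have
\[
U_{z'}(j)-U_z(j)=\kappa_1\int_{\kappa_j/z'}^{\kappa_j/z}\frac{x^{-\gamma}\chi(x)}{g(x)}\,dx\ge(z'-z)\Big(1-\frac{C_0}z\Big)\chi(a)\,\kappa_1\kappa_j^{-\gamma}z^{\gamma-1}.
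\]
Here $C_0$ does not depend on $j$, $z$ or $z'$. For $z\ge3C_0$ and $z'=z+1+3C_0/z$, these bounds give
\begin{equation}\label{eq:super}
H\big(U_z(j),U_z(j-1)\big)\le U_{z'}(j).
\end{equation}

Take $z_0$ large and set $z_{m+1}=z_m+1+3C_0/z_m$. Then $m\le z_{m-1}\le m+O(\log m)$ for $m\ge2$. We claim that $\Delta V(j,m)\le U_{z_m}(j)$ for all $j\ge1$ and $m\ge0$. This is clear for $j>m$, where $\Delta V(j,m)=0$. For $j\le m+1$ we have $\kappa_j/z_m\le X$, so the step from $m$ to $m+1$ follows from \eqref{eq:super} and Lemma~\ref{lem:basic}(a).

Since $\varphi$ is strictly decreasing, the claim implies $q^*(j,m)\ge g(\kappa_j/z_{m-1})$. In a scarce state, the right side equals $\kappa_j/z_{m-1}$. \qed
\end{proof}

Let $T$ be the largest $m\le n$ for which $(J_m,m)$ is not scarce, with $T=-\infty$ if there is none. Thus $T\le m$ means that every state before time $m$ was scarce.

\begin{lemma}\label{lem:tail}
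There are constants $c,C,m_1$ such that, under each of the three policies, for $\kappa_k\le\rho_1n$ and $m_1\le m\le n$,
\[
\prob(T\le m,\ J_m\ge2)\le C\Big(\frac{km}n\Big)^{\kappa_2},\qquad\prob(T=m)\le Ce^{-cm}\Big(\frac kn\Big)^{\kappa_2}.
\]
\end{lemma}
\begin{proof}
Fix $1\le j\le k$ and $0<s\le\min\{\kappa_j,m\}$. Define $f(i)=0$ for $i<j$ and $f(i)=\prod_{r=j+1}^i(1-s/\kappa_r)^{-1}$ for $i\ge j$. Then $f(i)-f(i-1)\ge sf(i)/\kappa_i$ for every $i\ge1$. By Lemma~\ref{lem:barrier}, in a scarce state at time $l>m$,
\[
\EX[f(J_{l-1})\mid J_l]\le(1-s/\nu_l)\,f(J_l).
\]
Iterating this for $f(J_l)\mathbf 1\{T\le l\}$, and using $f(i)\ge1$ for $i\ge j$, we obtain
\begin{equation}\label{eq:chernoff}
\prob(T\le m,\ J_m\ge j)\le\prod_{r=j+1}^k\Big(1-\frac s{\kappa_r}\Big)^{-1}\prod_{l=m+1}^n\Big(1-\frac s{\nu_l}\Big).
\end{equation}
If $j>k$, the probability is zero. The first claim follows from \eqref{eq:kappaasy} by taking $j=2$ and $s=\kappa_2$.

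For the second claim, let $j$ be the least index with $\kappa_j>\rho_3m$, and let $s=\epsilon m$ with $\epsilon<\rho_3/2$. The event in \eqref{eq:chernoff} is then $\{T=m\}$. By \eqref{eq:kappaasy},
\[
\sum_{r=j+1}^k\frac1{\kappa_r}\le\log\frac{\kappa_k}{\kappa_j}+\frac Cm,\qquad
\sum_{r>j}\frac1{\kappa_r^2}\le\frac Cm,\qquad
\sum_{l=m+1}^n\frac1{\nu_l}\ge\log\frac nm-\frac{C\log m}m.
\]
Since $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$, the logarithm of the right side of \eqref{eq:chernoff} is at most
\[
\epsilon m\Big(\log\frac{\kappa_k}{\rho_3n}+C\epsilon+\frac{C\log m}m\Big)\le\epsilon m\log\frac{\kappa_k}{\rho_2n},
\]
once $\epsilon$ is small and $m_1$ is large. Taking also $\epsilon m_1\ge\kappa_2$, we get
\[
\prob(T=m)\le\Big(\frac{\kappa_k}{\rho_2n}\Big)^{\kappa_2}\Big(\frac{\rho_1}{\rho_2}\Big)^{\epsilon m-\kappa_2},
\]
which proves the second claim. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lift}]
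By \eqref{eq:kappa},
\begin{equation}\label{eq:theta}
\theta_j-\theta_{j-1}=(\kappa_j/\kappa_1)^{-\gamma}=\kappa_1\theta_j/\kappa_j.
\end{equation}
The formula for $\qF$ then gives $\qF(\kappa_jx)=(\theta_j-\theta_{j-1})\,\qF(\kappa_1x)+B_j-B_{j-1}$. Consequently, for $0\le x\le1/\kappa_j$ and every real $w$,
\begin{equation}\label{eq:lift}
R(\kappa_jx)-\kappa_jx\big[(\theta_j-\theta_{j-1})w+B_j-B_{j-1}\big]=\theta_j\big[R(\kappa_1x)-\kappa_1xw\big].
\end{equation}
Let $\widetilde W(j,m)=\theta_jW(1,m)+B_j$ and $E_W=W-\widetilde W$. Note that $E_W(j,m)=0$ for $j\le1$. Fix a large $M\ge m_1$, take $n>M$, and let $\tau=\max\{T,M\}$.

Before time $\tau$, both TA-DROP and Anchored DROP use sale probabilities of the form $\kappa_jx_m$, where $x_m$ does not depend on $j$. Taking $w=W(1,m-1)$ in \eqref{eq:lift} shows that $\widetilde W$ satisfies the same recursion as $W$ in these states. Hence, under the corresponding policy,
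\[
E_W(k,n)=\EX\,E_W(J_\tau,\tau)\qquad\text{for }W\in\{D_{TA},D_A\}.
\]
For $W=V$, identity \eqref{eq:lift} shows that every $q\in[0,1]$ satisfies
\[
R(q)-q\,\Delta\widetilde V(j,m-1)\le\theta_j\psi(v_{m-1})=\widetilde V(j,m)-\widetilde V(j,m-1).
\]
Hence $E_V(k,n)\le\EX\,E_V(J_\tau,\tau)$ under the optimal policy.

The state at time $\tau+1$ is scarce, so $J_\tau\le C\tau$. Also $0\le W(j,m)\le m\max R$, while $\theta_j$ and $|B_j|$ grow at most polynomially. Thus $|E_W(J_\tau,\tau)|\le C\tau^C\mathbf 1\{J_\tau\ge2\}$. For each of the three policies, Lemma~\ref{lem:tail} now gives
\[
\EX|E_W(J_\tau,\tau)|\le C\Big(M^{C+\kappa_2}+\sum_{m>M}m^Ce^{-cm}\Big)\Big(\frac kn\Big)^{\kappa_2}.
\]
This proves the proposition for $D_{TA}$ and $D_A$, and the upper bound for $V$. Anchored DROP is optimal for one unit, so $\widetilde D_A=\widetilde V$. The lower bound for $V$ therefore follows from $V\ge D_A$. \qed
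\end{proof}

\begin{proof}[of Theorem~\ref{thm:gp}]
Propositions~\ref{prop:one} and~\ref{prop:lift} give (b) and (c). Together with \eqref{eq:kappaasy}, part (b) gives the upper bound in (a).

For the lower bound, run TA-DROP, and let $\tau=\max\{T,M\}$ for a large $M$ to be chosen. Put
\[
\pi_m=\prod_{l=m+1}^n(1-\kappa_1/l)=\Theta\big((m/n)^{\kappa_1}\big),\qquad M\le m\le n.
\]
By \eqref{eq:theta}, $\theta_{J_m}/\pi_m$ is a martingale as $m$ decreases from $n$ to $\tau$. Since $J_\tau\le C\tau$,
\[
\theta_k=\EX\big[\theta_{J_\tau}/\pi_\tau\big]\le Cn^{\kappa_1}\,\prob(J_\tau\ge1).
\]
Lemma~\ref{lem:tail} gives $\prob(T\ge M)\le Ce^{-cM}(k/n)^{\kappa_1}$. None of these constants depends on $M$. For a sufficiently large fixed $M$, it follows that
\[
\prob(T<M,\ J_M\ge1)\ge c\,(k/n)^{\kappa_1}.
\]

There are finitely many scarce states $(j,M)$ with $j\ge1$. From each of them, TA-DROP reaches $(1,M-j+1)$ with positive probability. Since $\rho_3<1$, the quantity $M-j+1$ tends to infinity with $M$, uniformly over these states. By Proposition~\ref{prop:one} and Lemma~\ref{lem:basic}(b), each of them has a strictly positive gap if $M$ is large. Lemma~\ref{lem:basic}(b) also gives
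\[
(V-D_{TA})(k,n)\ge\EX\,(V-D_{TA})(J_M,M),
\]
which completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exp}]
Here $\kappa_j=\theta_j=j$, and TA-DROP coincides with DROP. The upper bounds follow from Theorem~\ref{thm:gp}, after enlarging $C$ to cover finitely many small $n$. For the lower bound, $\prob(M_1=1)=k/n$ and $\lambda(1,1)=\psi(0)-R(1)=1/e$, so we may apply \eqref{eq:subset}. Finally, \eqref{eq:logsum}, \eqref{eq:y} and Stirling's formula give
\[
n\big[v_n-D(1,n)\big]=n\log y_n-n-\log n!=y_n-n-\tfrac12\log(2\pi n)+o(1).
\]
Thus $K_F=K_0$, and the limit follows from Theorem~\ref{thm:gp}(b). \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:boundary}}
In this subsection $k$ is fixed, constants may depend on it, and $G=V-D$. By Lemma~\ref{lem:basic}(c) and a union bound,
\begin{equation}\label{eq:Mi}
\prob(M_i=m)\le\frac kn\quad\text{for all }i,m,\qquad\prob(M_1=m)\ge\frac k{2n}\quad\text{for }m\le\frac n{2k}.
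\end{equation}
The first bound shows that the variables $(n/M_i)^{1/2}$ are uniformly integrable. The second bound and \eqref{eq:subset} give
\begin{equation}\label{eq:ktoone}
G(k,2kn)\ge\frac1{4n}\sum_{m=1}^n\lambda(1,m)=\frac14\,G(1,n).
\end{equation}

\paragraph{Reduction to a concave revenue curve.}
Replacing $R$ by $\bar R$ changes neither $\psi$ nor $V$, and Lemma~\ref{lem:basic} remains valid. The revenue of DROP becomes
\[
\bar D(k,n)=\EX\sum_{i=1}^kp\big(\log(M_i/i)\big),
\qquad\text{with}\qquad D\le\bar D\le V.
\]
By \eqref{eq:Mi},
\begin{equation}\label{eq:iron}
\bar D(k,n)-D(k,n)\le\frac kn\sum_{i=1}^k\sum_{m=i}^n\iota\big(\log(m/i)\big),
\end{equation}
with equality for $k=1$. The function $\iota$ is a difference of two nonnegative nondecreasing functions bounded by $p$, and $p(\log n)/n=\bar R(1/n)\to0$. Comparing sums with integrals gives
\[
\frac1n\sum_{m=i}^n\iota\big(\log(m/i)\big)=e^{-y}\int_0^ye^s\iota(s)\,ds+o(1),\qquad y=\log(n/i).
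\]
Since $\iota\ge0$, this tends to zero if and only if $\int_t^{t+1}\iota\to0$.

In view of \eqref{eq:ktoone}, Theorem~\ref{thm:iff} therefore reduces to two implications for a concave revenue curve:
\begin{enumerate}
\item[(S)] If $\Omega(t)\to0$, then $G(k,n)\to0$ for every $k$.
\item[(N)] If $G(1,n)\to0$, then $\Omega(t)\to0$.
\end{enumerate}
From now on $R=\bar R$ and $D=\bar D$. The function $u(t)=p(t)-\sigma(t)$ is nondecreasing and equals $R'(e^{-t})$ almost everywhere. Since $\psi(x)=\int_0^\infty(u(s)-x)^+e^{-s}\,ds$,
\begin{equation}\label{eq:loss}
\ell(e^{-y},x)=\int_0^y(u(s)-x)^+e^{-s}\,ds+\int_y^\infty(x-u(s))^+e^{-s}\,ds.
\end{equation}

\begin{lemma}\label{lem:half}
Let $n'=\lfloor n/2\rfloor$ and $\eta=\exp(-e^{-2}/2)<1$. If $n$ is large and $p(\log n)<u(\log n+2)$, then
\[
G(k,n)\le\mathcal E_n+\eta\,G(k,n')+\max_{0\le j<k}G(j,n'),\qquad
\mathcal E_n=\sum_{j=1}^k\sum_{m=n'+1}^n\ell\Big(\frac jm,\Delta D(j,m-1)\Big).
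\]
\end{lemma}
\begin{proof}
For $j\ge1$ and $m\le n$, Lemma~\ref{lem:basic}(a) gives $\Delta V(j,m-1)\le p(\log n)<u(\log n+2)$. Hence $q^*(j,m)\ge e^{-2}/n$, and under the optimal policy $\prob(J_{n'}=k)\le\eta$.

For $1\le j<m$ and every $q$, the recursion for $D$ and the definition of $\ell$ give
\[
D(j,m)\ge D(j,m-1)+R(q)-q\,\Delta D(j,m-1)-\ell\big(j/m,\Delta D(j,m-1)\big).
\]
Take $q=q^*(j,m)$, subtract from \eqref{eq:bellman}, and iterate along the optimal policy. This yields $G(k,n)\le\mathcal E_n+\EX\,G(J_{n'},n')$, and the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:iff}, implication (S)]
Assume that $\Omega(t)\to0$.

\medskip\noindent\textbf{Step 1. A local linear approximation.}
The minimizer in $\Omega(t)$ is $r(t)=\int_t^{t+1}\sqrt\sigma$. For $|t-t'|\le1/2$, the two windows overlap in length at least $1/2$, so
\begin{equation}\label{eq:r}
|r(t)-r(t')|\le\sqrt{2\Omega(t)}+\sqrt{2\Omega(t')}.
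\end{equation}
The function $\Omega$ is bounded. Put $t=\log n$ and $\mu=r(t)^2$, so that $\mu=O(\log^2n)$. By \eqref{eq:r}, the integral $\int_s^{s+1}(\sqrt\sigma-\sqrt\mu)^2$ is at most $C(1+|s-t|)^2$ for all $s\ge0$. It tends to zero uniformly for bounded $s-t$. Since
\[
|\sigma-\mu|\le2\sqrt\mu\,|\sqrt\sigma-\sqrt\mu|+(\sqrt\sigma-\sqrt\mu)^2,
\]
it follows that
\begin{equation}\label{eq:linear}
\frac{|p(s)-p(t)-\mu(s-t)|}{1+\sqrt\mu}
\end{equation}
is at most $C(1+|s-t|)^3$ for all $s\ge0$, and tends to zero uniformly for bounded $s-t$. Now use \eqref{eq:subset}, uniform integrability, \eqref{eq:logsum} and Stirling's formula. Uniformly for $j\le k$ and $n'\le m\le n$, they give
\begin{equation}\label{eq:Dlocal}
D(j,m)=jp(t)+\mu\big[j\log(m/n)-j-\log j!\big]+o(1+\sqrt\mu).
\end{equation}
Fix $\epsilon>0$. The error terms below may depend on $\epsilon$.

\medskip\noindent\textbf{Step 2. Values of $n$ with $\mu\le\epsilon$.}
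Lemma~\ref{lem:basic}(a) gives $V(k,n)\le kp(t)$. Hence \eqref{eq:Dlocal} yields $G(k,n)\le(k+\log k!)\epsilon+o(1)$.

\medskip\noindent\textbf{Step 3. Values of $n$ with $\mu>\epsilon$.}
Monotonicity of $u$ gives, for $s\ge1$,
\[
\sigma(s)\le p(s)-\int_{s-1}^su\le2\int_{s-1}^s\sigma.
\]
So $\sigma=O(\mu)$ on every window $[t-L,t+L]$ with $L$ fixed. On such a window,
\[
\int(\sigma-\mu)^2=\int(\sqrt\sigma-\sqrt\mu)^2(\sqrt\sigma+\sqrt\mu)^2=o(\mu).
\]
Let $u_0(s)=p(t)+\mu(s-t-1)$. Together with the estimate for \eqref{eq:linear}, this shows that
\begin{equation}\label{eq:L2}
\int_{t-L}^{t+L}(u-u_0)^2=o(\mu)\qquad\text{for every fixed }L.
\end{equation}
In particular, the monotone functions $s\mapsto(u(t+s)-p(t))/\mu$ converge to $s-1$ locally in $L^2$. They therefore converge locally uniformly. Thus $u(t+2)>p(t)$ for large $n$, and Lemma~\ref{lem:half} applies.

We show that $\mathcal E_n\to0$. Fix $1\le j\le k$, and let $t_m=\log(m/j)$ for $n'<m\le n$. By \eqref{eq:Dlocal},
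\[
\delta=\max_m|\Delta D(j,m-1)-u_0(t_m)|=o(\sqrt\mu).
\]
Apply \eqref{eq:loss} with $y=t_m$ and $x=\Delta D(j,m-1)$. By the local uniform convergence and the monotonicity of $u$, both integrands vanish outside $I=[t-\log(2k)-1,\,t+1]$. With $z(s)=|u(s)-u_0(s)|+\delta$, we get
\[
\ell\big(j/m,\Delta D(j,m-1)\big)\le\int_I\big(z(s)-\mu|s-t_m|\big)^+e^{-s}\,ds.
\]
The points $t_m$ are at least $1/n$ apart, so $\sum_m(z-\mu|s-t_m|)^+\le2z+nz^2/\mu$. Also $e^{-s}\le C/n$ on $I$. The sum of the losses over $m$ is therefore at most $C\int_I(z/n+z^2/\mu)$, which tends to zero by \eqref{eq:L2}.

\medskip\noindent\textbf{Step 4. Induction on the inventory.}
Assume that $G(j,n)\to0$ for all $j<k$; this is trivial for $k=1$. Steps 2 and 3 show that, for all large $n$,
\[
G(k,n)\le\max\big\{(k+\log k!)\epsilon,\ \eta\,G(k,\lfloor n/2\rfloor)\big\}+o(1).
\]
Since $\eta<1$, the sequence $G(k,n)$ is bounded, and its upper limit is at most $(k+\log k!)\epsilon$. Now let $\epsilon\to0$. \qed
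\end{proof}

\begin{proof}[of Theorem~\ref{thm:iff}, implication (N)]
Assume that $G(1,n)\to0$.

\medskip\noindent\textbf{Step 1. Passing to continuous time.}
By \eqref{eq:subset}, $G(1,n)=\sum_{m\le n}\frac mn\,\ell(1/m,v_{m-1})$. Hence $\sum_{m=n}^{An}\ell(1/m,v_{m-1})\to0$ for every fixed integer $A$. For large $m$ and $x\in[m,m+1]$,
\[
|\ell(1/x,v_{m-1})-\ell(1/m,v_{m-1})|\le R\Big(\frac1m\Big)-R\Big(\frac1{m+1}\Big)+v_{m-1}\Big(\frac1m-\frac1{m+1}\Big).
\]
Summed over $n\le m\le An$, these errors are at most $R(1/n)+v_{An}/n$, which tends to zero. With $\hat v(y)=v_{\lfloor e^y\rfloor-1}$, we obtain
\begin{equation}\label{eq:contloss}
\int_{t-1}^{t+2}e^y\,\ell\big(e^{-y},\hat v(y)\big)\,dy\longrightarrow0\qquad(t\to\infty).
\end{equation}
Let $d(y)=e^{-y}\int_0^ye^sp(s)\,ds$. Since $p$ is monotone and $D(1,m)=\frac1m\sum_{i\le m}p(\log i)$, we have $d(y)-D(1,\lfloor e^y\rfloor-1)=O(R(e^{-y}))$. Therefore
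\[
\epsilon_t=\sup_{y\ge t-1}|\hat v(y)-d(y)|\longrightarrow0.
\]
The slope $w=d'=p-d$ is nonnegative and locally absolutely continuous. Almost everywhere,
\begin{equation}\label{eq:w}
w'=\sigma-w=d-u.
\end{equation}
In particular, $e^yw(y)$ is nondecreasing.

\medskip\noindent\textbf{Step 2. A bound on the slope.}
Let $\mu=w(t)$ and $L=\max_{[t-1,t+2]}w$. Monotonicity of $e^yw(y)$ gives
\[
L\le e\,[d(t+3)-d(t-1)],\qquad d(t)-d(t-1)\le e\mu.
\]
Concavity of $v_m$ gives $\hat v(t+3)-\hat v(t-1)\le C[\hat v(t)-\hat v(t-1)]$ for large $t$. Combining these three bounds,
\begin{equation}\label{eq:Lip}
L\le C(\mu+\epsilon_t).
\end{equation}

\medskip\noindent\textbf{Step 3. A lower bound on the loss.}
For $s\in[t,t+1]$, let $Z(s)=(|d(s)-u(s)|-\epsilon_t)^+$. For $x\in[0,1]$ we have
\[
\hat v(s-x)-u(s)\ge|d(s)-u(s)|-\epsilon_t-Lx\qquad\text{if }d(s)\ge u(s).
\]
If $d(s)<u(s)$, the same lower bound holds for $u(s)-\hat v(s+x)$. Insert \eqref{eq:loss} into \eqref{eq:contloss} and integrate over $y$ first. The left side of \eqref{eq:contloss} is then at least
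\[
\frac1e\int_t^{t+1}\!\int_0^1(Z(s)-Lx)^+\,dx\,ds\ \ge\ \frac1{2e}\int_t^{t+1}\frac{Z^2}{Z+L},
\]
where $0/0$ means zero. So the last integral tends to zero.

\medskip\noindent\textbf{Step 4. The oscillation of $\sqrt\sigma$.}
Let $N(x)=x^2/(x+\mu)$ for $x\ge0$. This function is nondecreasing, convex and $1$-Lipschitz, and $N(2x)\le4N(x)$. By \eqref{eq:w}, $|w'|\le Z+\epsilon_t$. Using \eqref{eq:Lip},
\[
N(|w'|)\le N(Z)+\epsilon_t\le\frac{Z^2}{Z+\mu+\epsilon_t}+2\epsilon_t\le C\frac{Z^2}{Z+L}+2\epsilon_t.
\]
Thus $\int_t^{t+1}N(|w'|)\to0$. Again by \eqref{eq:w}, $|\sigma(s)-\mu|\le|w'(s)|+\int_t^{t+1}|w'|$ almost everywhere on $[t,t+1]$. Moreover,
\[
(\sqrt\sigma-\sqrt\mu)^2\le\frac{(\sigma-\mu)^2}{\sigma+\mu}\le2N(|\sigma-\mu|).
\]
The properties of $N$ give $N(x+y)\le2N(x)+2N(y)$. With Jensen's inequality, we conclude that
\[
\Omega(t)\le2\int_t^{t+1}N(|\sigma-\mu|)\le8\int_t^{t+1}N(|w'|)\longrightarrow0.
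\]
This proves (N) and completes the proof of Theorem~\ref{thm:iff}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:hazard}]
In (a), $F$ is regular and $\sigma$ is nonincreasing. So $\sqrt\sigma$ has a finite limit, and $\Omega\to0$.

In (b), the chain rule gives $\frac d{dt}\sqrt{\sigma(t)}=\frac13(h^{-3/2})'(p(t))$. If this tends to zero, so does $\Omega$. Otherwise it eventually has one sign and is bounded away from zero, so $\liminf\Omega>0$.

In (c), \eqref{eq:r} gives $r(t)=o(t)$. Hence $\int_t^{t+1}\sigma=r(t)^2+\Omega(t)=o(t^2)$, and $\qF(e^{-t})\le p(t)=o(t^3)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:smooth}]
We use Potter's bound \citep[Theorem 1.5.6]{BGT} in the following form. If $f>0$ and $f(t+s)/f(t)\to1$ locally uniformly in $s$, then for each $a>0$ we have $f(s)/f(t)\le2e^{a|s-t|}$ for all large $s$ and $t$. In particular, $f(t)=e^{o(t)}$. This applies to $|P''|$, to $P'$ (because $(\log P')'\to0$), and to $\Lambda=(P'')^2/P'$.

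\medskip\noindent\textbf{Step 1. Ironing is negligible.}
For the original revenue curve, $R'(e^{-t})=P(t)-P'(t)$ is eventually increasing. So $R$ is concave on some interval $[0,q_1]$, and $R'(0+)=\qF(0+)>\qF(q_1)$. For small $q$, the tangent at $q$ has a nonnegative intercept and a slope above $\qF(q_1)$. It therefore majorizes $R$ on all of $[0,1]$. Thus $p=P$ for large $t$, and \eqref{eq:iron} gives $\bar D-D=O(1/n)=o(\Lambda(\log n))$. We may again assume that $R$ is concave.

\medskip\noindent\textbf{Step 2. The marginal value under DROP.}
Let $t=\log n$, and let $p$, $p'$ and $p''$ be evaluated at $t$. The remainder in the second-order Taylor expansion of $p(s)$ at $t$ is $o(|p''|)$ for bounded $s-t$. By Potter's bound, it is at most $C|p''|e^{|s-t|/2}$ for $s$ above a fixed threshold. Sales with $\log(M_i/i)$ below that threshold have probability $O(1/n)$, and contribute $n^{-1+o(1)}=o(|p''|)$.

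Starting from $j$ units, $(M_i/n)_{i\le j}$ converges in law to the order statistics $(U_{(i)})_{i\le j}$ of $j$ independent uniform variables. By \eqref{eq:subset}, \eqref{eq:logsum} and uniform integrability,
\[
D(j,n)=jp-(j+\log j!)\,p'+\tfrac12S_j\,p''+o(|p''|),\qquad S_j=\sum_{i=1}^j\EX\log^2\frac{U_{(i)}}i.
\]
Since $\EX\log U_{(i)}=-\sum_{l=i}^j1/l$ and $\sum_i\EX\log^2U_{(i)}=2j$, we find
\[
S_j-S_{j-1}=2+\frac2j\log j!+\log^2j.
\]
On the other hand,
\[
u(t-\log j)=p-(1+\log j)\,p'+\big(\tfrac12\log^2j+\log j\big)p''+o(|p''|).
\]
Replacing $n$ by $n-1$ changes the last quantity by $O(p'/n)=o(|p''|)$. Hence
\begin{equation}\label{eq:marg}
\Delta D(j,n-1)=u\big(\log(n/j)\big)+(a_j+o(1))\,p'',\qquad a_j=1+\frac{\log j!}j-\log j>0.
\end{equation}

\medskip\noindent\textbf{Step 3. From DROP to the optimum.}
We have $u'(s)\sim p'$ for bounded $s-t$. So \eqref{eq:loss} gives
\begin{equation}\label{eq:quad}
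\ell\big(j/n,\ u(\log(n/j))+\delta\big)=(1+o(1))\,\frac jn\,\frac{\delta^2}{2p'}\qquad\text{whenever }\delta=o(p').
\end{equation}
By \eqref{eq:marg} and \eqref{eq:quad}, $\mathcal E_n=O(\Lambda(t))$. Also $u(t+2)=p+(1+o(1))p'>p$, so Lemma~\ref{lem:half} applies. Since $\Lambda(\log n')\sim\Lambda(\log n)$ and $\eta<1$, induction on $j$ gives $G(j,n)=O(\Lambda(t))=o(|p''|)$ for each $j\le k$.

Consequently \eqref{eq:marg} also holds with $\Delta V$ in place of $\Delta D$. Then \eqref{eq:quad} gives $\lambda(j,n)\sim\frac12a_j^2\Lambda(\log n)$. Substitute this into \eqref{eq:subset}. Bounded values of $M_i$ contribute $O(1/n)$. Outside them, $\Lambda(\log M_i)/\Lambda(\log n)$ tends to one in probability and is at most $2(n/M_i)^{1/2}$. By uniform integrability,
\[
G(k,n)\sim\frac12\sum_{j=1}^ka_j^2\,\Lambda(\log n)=\Gamma_k\,\Lambda(\log n).
\]
The hazard-rate form follows from $P'=1/h(P)$ and $P''=-h'(P)/h(P)^3$. \qed
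\end{proof}

\end{document}
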